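\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\len}[1]{\mathtt{len}(#1)}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\dedit}{d_{\mathrm{edit}}}

\begin{document}

\begin{center}
{\Large A Short Proof that Distortion-free Watermarks are Robust}\\[.4cm]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We give a short, self-contained proof of the main result of Kuditipudi, Thickstun, Hashimoto and Liang: text from a language model can carry a watermark that leaves its distribution unchanged and remains detectable after editing. The proof consists of a covariance identity, two direct bounds on the alignment cost, and a union bound that the binomial theorem evaluates. The only outside tool is Hoeffding's inequality. The argument improves the original exponents, and it shows that the original detector tolerates a constant fraction of insertions and deletions, where the earlier bound allowed a fraction $O(1/\log k)$ for block size $k$. Two of the original bounds turn out to be false as printed, and we give counterexamples and corrections. In particular, the printed edit-distance inequality holds in full once the detector's gap penalty is rescaled by a constant. For the unscaled penalty we determine the sharp coefficient of the edit rate.
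\end{abstract}

\section{Introduction}\label{sec:intro}

A watermark lets the provider of a language model recognize the model's output after a user has published it. The provider generates text with the help of a secret random key, and a detector later tests whether a given text depends on that key. Kuditipudi, Thickstun, Hashimoto and Liang~\cite{kthl} showed that one watermark can be all of the following:
\begin{itemize}
\item[1.] \textbf{distortion-free}: averaged over the key, the text has exactly the model's distribution;
\item[2.] \textbf{agnostic}: the detector uses only the text and the key;
\item[3.] \textbf{robust}: the $p$-value stays exponentially small after substitutions, insertions and deletions.
\end{itemize}
Their construction uses inverse transform sampling. The first two properties are nearly immediate, and the work lies in the third. Its original proof~\cite[Appendix B]{kthl} computes one covariance for retained tokens and another for substituted tokens. It then establishes four facts about edit distance, two by induction and one by a case analysis of the detector's dynamic program. Finally, it converts alignments into edited strings, truncates the resulting edit neighborhood, replaces that neighborhood by a smaller one, and counts its elements.

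We give a proof that needs neither the inductions nor the neighborhoods. The idea is to take the union bound over alignments and let each alignment keep its own gap penalty. There are $\binom{k}{r}^2$ ways to align two sequences of length $k$ while skipping $r$ entries of each. The penalty for these skips contributes a factor $\theta^{2r}$, with $\theta\le1$, to Hoeffding's bound. Searching over all alignments therefore costs only
\[
\sum_{r=0}^k\binom{k}{r}^2\theta^{2r}\le(1+\theta)^{2k}.
\]
Every expectation we need comes from one identity, which follows from writing a rank as a sum of pairwise comparisons. Since $\theta$ does not depend on $k$, the shorter proof also gives robustness to a constant fraction of edits.

Table~\ref{tab:results} matches the guarantees of~\cite{kthl} with ours, including those for their second watermark, which uses exponential minimum sampling (EXP). Two of the guarantees cannot be proved as printed, because they are false (Proposition~\ref{prop:false}). The substitution bound omits the model's probability of the replacement token, and the edit-distance bound undercharges for edits by a constant factor. The conclusion that the watermark has all three properties survives both corrections.

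\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Statement in \cite{kthl} & Here & Relation\\
\midrule
Theorems 1, 2 (no distortion) & Theorems \ref{thm:its}, \ref{thm:exp} & same statements\\
Lemma 2.4 (detection) & Lemma \ref{lem:plain} & exponent $8$ times larger\\
Lemma 2.5 (substitutions) & Lemma \ref{lem:plain} & corrected signal, constant $8$ times larger\\
Lemma 2.6 (edit distance) & Theorem \ref{thm:main} & corrected, sharp coefficient of the edit rate\\
 & Corollary \ref{cor:printed} & same inequality, rescaled gap penalty\\
Lemma 2.8 (detection, EXP) & Lemma \ref{lem:exp} & exponent $2$ times larger\\
\bottomrule
\end{tabular}
\caption{The original guarantees and their counterparts in this paper.}
\label{tab:results}
\end{table}

Section~\ref{sec:results} contains the whole proof. The appendices only compare our bounds with the printed ones.

\subsection{Related work}\label{sec:related}

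The closest work is~\cite{kthl}, to which the protocol, the test statistics and the notion of watermark potential are due. We keep several of its ideas: the interval argument for distortion-freeness, the use of Hoeffding's inequality with a union bound, and the selection of a good block by averaging. Lemma~\ref{lem:cost}(b) is a special case of an observation in its Appendix B, which we prove directly. Watermarking by exponential minimum sampling was proposed by Aaronson~\cite{aaronson}, and Theorem~\ref{thm:exp} is a classical fact about exponential random variables.

Two other ingredients are standard in their own fields. First-moment bounds over pairs of subsequences go back at least to Chv\'atal and Sankoff~\cite{cs}, and Arratia and Waterman~\cite{aw} study large deviations of alignment scores with gap penalties. Writing ranks as sums of signs is a familiar device for rank statistics~\cite{hoeffding48}.

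Several later papers analyze these decoders. Li, Ruan, Wang, Long and Su~\cite{framework} derive the joint law of the uniform variable and the emitted token's rank, and use it to design detection rules. Li, Li and Zhang~\cite{segment} prove that the randomization test is consistent for a scan statistic without gaps. Lattimore~\cite{lattimore} gives a refined detector for exponential minimum sampling. We know of no other proof of an edit-distance bound for the detector of~\cite{kthl}.

Golowich and Moitra~\cite{gm} point out, as do the authors of~\cite{kthl}, that the original bound requires an edit rate $O(1/\log k)$. Other watermarks are known to withstand a constant rate. That of Zhao et al.~\cite{zhao} does so by biasing the text distribution. That of~\cite{gm} is even undetectable over many queries, given a cryptographic assumption and a large vocabulary. Our results concern a single generation, are unconditional, and hold for every vocabulary size.

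\section{Methodology and theoretical analysis}\label{sec:results}

The vocabulary is $[N]$ with $N\ge2$. A language model $p$ assigns to each prefix $x$ a distribution $p(\cdot\mid x)$ on $[N]$. A \emph{decoder} $\Gamma$ maps an element of a key space $\Xi$ and a distribution $\mu$ on $[N]$ to a token. It is \emph{distortion-free} if, for every $\mu$, a random key element yields a token with law $\mu$.

\subsection{Protocol details}\label{sec:protocol}

Fix a block size $k$, a text length $m$ and a key length $n$ with $k\le m\le n$. The protocol of~\cite{kthl} runs as follows.
\begin{itemize}
\item[1.] The provider and the detector share a key $\xi=(\xi_1,\dots,\xi_n)$ with independent uniform entries in $\Xi$.
\item[2.] The provider generates $Y_i=\Gamma(\xi_i,p(\cdot\mid Y_{:i-1}))$ for $i\in[m]$.
\item[3.] The user publishes a text $\wt Y$ of length at least $k$.
\item[4.] The detector draws an independent copy $\xi'$ of the key and compares $\phi(\wt Y,\xi')$ with $\phi(\wt Y,\xi)$.
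\end{itemize}
The user is arbitrary, except that $\wt Y$ must be conditionally independent of $(\xi,\xi')$ given $Y$.

The statistic $\phi$ is specified by an \emph{alignment cost}. A \emph{window} consists of $k$ consecutive entries of the text, or of $k$ cyclically consecutive entries of the key. Then $\phi$ is the least alignment cost between a window of the text and a window of the key. None of the costs below refers to $p$, so the detector is agnostic.

\subsection{Terminology: $p$-values and watermark potential}\label{sec:terms}

Throughout, we fix a value $(y,\wt y)$ of $(Y,\wt Y)$ that has positive probability, and we write $\mu_i:=p(\cdot\mid y_{:i-1})$. The number of pairs of windows is $W:=n(\len{\wt y}-k+1)$. The quantity to be bounded is
\[
q:=\P\bigl(\phi(\wt y,\xi')\le\phi(\wt y,\xi)\mid Y=y,\ \wt Y=\wt y\bigr).
\]
A permutation test with $T$ fresh keys reports a $p$-value whose conditional mean is $(1+Tq)/(T+1)$.

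\begin{definition}[watermark potential]
$\alpha(y):=\frac1m\sum_{i=1}^m(1-\mu_i(y_i))$.
\end{definition}

The following lemma reduces the analysis of the decoder to a single token.

\begin{lemma}\label{lem:product}
If $\Gamma$ is distortion-free, then $\P(Y=y)=\prod_{i=1}^m\mu_i(y_i)$. Given $(Y,\wt Y)=(y,\wt y)$, all entries of $\xi$ and $\xi'$ are independent. For $i\le m$ the entry $\xi_i$ is uniform conditioned on $\Gamma(\xi_i,\mu_i)=y_i$, and the other entries are uniform.
\end{lemma}
\begin{proof}
The event $\{Y=y\}$ is the intersection of the events $\{\Gamma(\xi_i,\mu_i)=y_i\}$, each of which involves a different entry. By assumption, conditioning further on $\wt Y$ has no effect on the keys.
\end{proof}

From now on, probabilities and expectations involving the two key sequences refer to this conditional law. We use Hoeffding's inequality~\cite{hoeffding63} in the following form: if $Z$ is a constant plus a sum of at most $\ell$ independent variables with values in $[-1/4,1/4]$, then
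\begin{equation}\label{eq:hoeffding}
\P(Z-\E Z\ge t)\le\exp(-8t^2/\ell)\qquad\text{for all }t\ge0.
\end{equation}

\subsection{Watermarking via inverse transform sampling}\label{sec:its}

Here a key element is a pair $(u,\pi)$, where $u\in[0,1]$ and $\pi$ is a permutation of $[N]$. The decoder divides $[0,1]$ into intervals of lengths $\mu(z)$, arranged in increasing order of $\pi(z)$, and returns the token whose interval contains $u$. Define the centered rank, the cost of one token, and the cost of a sequence by
\[
\rho_\pi(w):=\frac{\pi(w)-1}{N-1}-\frac12,\qquad
d_0(w,(u,\pi)):=-\Bigl(u-\frac12\Bigr)\rho_\pi(w),\qquad
d(x,\zeta):=\sum_i d_0(x_i,\zeta_i).
\]
Thus $|d_0|\le1/4$, and $d_0(w,\cdot)$ has mean zero under a uniform key element. For uniform $\pi$, let
\[
C_0:=\E[\rho_\pi(w)^2]=\frac{N+1}{12(N-1)}\in\Bigl(\frac1{12},\frac14\Bigr].
\]
We first compute the expected cost of an arbitrary token $w$ given the emitted token $v$.

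\begin{theorem}\label{thm:its}
Let $U$ be uniform on $[0,1]$. For each fixed $\pi$, the token $\Gamma((U,\pi),\mu)$ has law $\mu$. If $\pi$ is uniform and independent of $U$, and $\mu(v)>0$, then for every $w\in[N]$,
\begin{equation}\label{eq:mean}
\E\bigl[d_0(w,(U,\pi))\mid\Gamma((U,\pi),\mu)=v\bigr]=-C_0\bigl(\indic{w=v}-\mu(w)\bigr).
\end{equation}
\end{theorem}
\begin{proof}
The interval of $v$ has length $\mu(v)$ for every $\pi$, which proves the first claim. It follows that, given the output $v$, the permutation is still uniform and $U$ is uniform on that interval. Let $s_{vz}:=\frac12\operatorname{sgn}(\pi(v)-\pi(z))$. The midpoint of the interval is $\frac12+\sum_z\mu(z)s_{vz}$, and $\rho_\pi(v)$ is the average of $s_{vz}$ over $z\ne v$. We claim that
\[
\E[s_{vz}\,\rho_\pi(w)]=C_0\bigl(\indic{w=v}-\indic{w=z}\bigr).
\]
Both sides vanish if $z=v$, so let $z\ne v$. If $w\notin\{v,z\}$, exchanging the ranks of $v$ and $z$ shows that the left side is zero. If $w=v$, the left side is the same for all $z\ne v$, so it equals its average $\E[\rho_\pi(v)^2]=C_0$. The case $w=z$ follows from $s_{vz}=-s_{zv}$. Multiplying the claim by $-\mu(z)$ and summing over $z$ gives~\eqref{eq:mean}.
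\end{proof}

Together with Lemma~\ref{lem:product}, this shows that $Y$ is an exact sample from the model. It also gives a single detection bound for unedited, cropped and substituted text.

\begin{lemma}\label{lem:plain}
Define $\phi$ using the cost $d$. Let $x$ be a window of $\wt y$, let $0\le\tau\le m-k$, and put
\[
\beta:=\frac1k\sum_{i=1}^k\bigl(\indic{x_i=y_{\tau+i}}-\mu_{\tau+i}(x_i)\bigr).
\]
If $\beta\ge0$, then $q\le W\exp(-4kC_0^2\beta^2)$.
\end{lemma}
\begin{proof}
We have $\phi(\wt y,\xi)\le S:=d(x,\xi_{\tau+1:\tau+k})$, and $\E S=-kC_0\beta$ by~\eqref{eq:mean}. The statistic $\phi(\wt y,\xi')$ is the minimum of $W$ sums $S'$, each of mean zero. Apply~\eqref{eq:hoeffding} with $\ell=2k$ to each $S-S'$ and add the results.
\end{proof}

For $\wt y=y$ and $k=m$ we get $q\le n\exp(-4mC_0^2\alpha(y)^2)$, which implies~\cite[Lemma 2.4]{kthl}. If $\wt y$ is a substring of $y$, then $W\le n^2$, so $q\le\sqrt q\le n\exp(-2kC_0^2\beta^2)$. This implies the version for cropped text in~\cite[Appendix B]{kthl}. Under substitutions, a retained token contributes $1-\mu_i(y_i)$ to $k\beta$, and a replacement token $w$ contributes $-\mu_i(w)$.

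\subsubsection{Robustness to insertions and deletions}\label{sec:edits}

The edit distance $\dedit(y,\wt y)$ is the least number of insertions and deletions that turn $y$ into $\wt y$. Equivalently, it counts the tokens of both strings that lie outside a longest common subsequence. To cope with such edits, the detector may skip tokens and key elements at a price.

\begin{definition}[Levenshtein cost~\cite{kthl}]
For a gap penalty $\gamma$, a string $x$ and a sequence $\zeta$ of key elements, let
\[
d_\gamma(x,\zeta):=\min\begin{cases}
d_\gamma(x_{2:},\zeta_{2:})+d_0(x_1,\zeta_1)\\
d_\gamma(x,\zeta_{2:})+\gamma+\min_{w\in[N]}d_0(w,\zeta_1)\\
d_\gamma(x_{2:},\zeta)+\gamma+\min_{\omega\in\Xi}d_0(x_1,\omega).
\end{cases}
\]
In the base case, when one argument is empty, each remaining entry of the other costs $\gamma$.
\end{definition}

Let $x$ and $\zeta$ have length $k$. An \emph{alignment with $r$ gaps} skips $r$ positions of $x$ and $r$ positions of $\zeta$, and matches the other positions in order. There are $\binom kr^2$ such alignments. To each of them we attach the sum
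\[
c_A(x,\zeta):=\sum_{(a,b)\text{ matched by }A}d_0(x_a,\zeta_b)+r\Bigl(2\gamma-\frac12\Bigr).
\]
We need only two facts about $d_\gamma$.

\begin{lemma}\label{lem:cost}
Let $\gamma\ge0$, $x,z\in[N]^k$ and $\zeta\in\Xi^k$.
\begin{itemize}
\item[(a)] $d_\gamma(x,\zeta)\ge\min_A c_A(x,\zeta)$.
\item[(b)] If $x$ and $z$ share a subsequence of length at least $k-r$, then $d_\gamma(x,\zeta)\le d(z,\zeta)+2\gamma r$.
\end{itemize}
\end{lemma}
\begin{proof}
Each path through the recursion traces an alignment, and each alignment is traced by some path. Every skip costs between $\gamma-1/4$ and $\gamma$, which gives (a).

For (b), follow the common subsequence, so that a matched key element $\zeta_b$ costs $d_0(z_b,\zeta_b)$. Pair each skipped key element $\zeta_b$ with a skipped token. They cannot both be skipped in the base case. Hence either the key element costs at most $\gamma+d_0(z_b,\zeta_b)$, or the token costs $\gamma-1/4\le\gamma+d_0(z_b,\zeta_b)$. Each of the at most $r$ pairs therefore costs at most $2\gamma+d_0(z_b,\zeta_b)$.
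\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Define $\phi$ using the cost $d_\gamma$ with $\gamma\ge1/4$ and a block size $k$ that divides $m$. Suppose that $\wt y\in[N]^m$ and $\dedit(y,\wt y)\le\eps m$. Let $\kappa:=1$ if $k=m$ and $\kappa:=2$ otherwise, and put
\[
\Delta:=C_0\alpha(y)-\kappa\gamma\eps,\qquad\theta:=\exp\bigl(-2(4\gamma-1)\Delta\bigr).
\]
If $\Delta\ge0$, then
\[
q\le n(m-k+1)\,(1+\theta)^{2k}\exp(-4k\Delta^2).
\]
\end{theorem}
\begin{proof}
\emph{The true key.} Fix a longest common subsequence of $y$ and $\wt y$. Cut $y$ into $m/k$ blocks of length $k$. Cut $\wt y$ into as many consecutive, possibly empty, pieces so that each block is matched only with its own piece. Suppose that a block $B$ has $D$ unmatched tokens and its piece has $I$, so the piece has length $k-D+I$. Extend the piece by $D-I$ tokens, or trim it by $I-D$ tokens, to obtain a window of $\wt y$. This window shares a subsequence of length at least $k-\max\{D,I\}$ with $y_B$. Since $D=I$ when $k=m$, we always have $2\max\{D,I\}\le\kappa(D+I)$. Lemma~\ref{lem:cost}(b) then gives
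\[
\phi(\wt y,\xi)\le S_B:=d(y_B,\xi_B)+\kappa\gamma(D+I).
\]
By~\eqref{eq:mean}, $\sum_B\E S_B\le-C_0m\alpha(y)+\kappa\gamma\eps m=-m\Delta$. Fix a block $B$ with $\E S_B\le-k\Delta$.

\emph{The fresh key.} If $\phi(\wt y,\xi')\le\phi(\wt y,\xi)$, then by Lemma~\ref{lem:cost}(a) we have $c_A(x,\zeta)\le S_B$ for some window $x$ of $\wt y$, some window $\zeta$ of $\xi'$, and some alignment $A$. Fix these three choices, and let $A$ have $r$ gaps. By Lemma~\ref{lem:product}, $S_B-c_A(x,\zeta)$ is a constant plus at most $2k$ independent terms in $[-1/4,1/4]$. Its mean is at most $-k\Delta-r(2\gamma-1/2)$. Thus~\eqref{eq:hoeffding} gives
\[
\P\bigl(c_A(x,\zeta)\le S_B\bigr)\le\exp\Bigl(-\frac4k\bigl(k\Delta+r(2\gamma-\tfrac12)\bigr)^2\Bigr)\le e^{-4k\Delta^2}\theta^{2r}.
\]
Sum over the $n(m-k+1)$ pairs of windows and over all alignments, using
\[
\sum_r\binom kr^2\theta^{2r}\le\Bigl(\sum_r\binom kr\theta^r\Bigr)^2=(1+\theta)^{2k}.\qedhere
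\]
\end{proof}

The theorem allows a constant rate of edits. Suppose that $\alpha(y)\ge a>0$. Let $\delta:=C_0a/2$ and choose $\gamma$ so that $4\gamma-1=\delta^{-1}\log(1/\delta)$. For every $\eps\le\delta/(2\gamma)$ we have $\Delta\ge\delta$ and $\theta\le\delta^2$, and hence
\[
q\le mn\exp(2k\delta^2-4k\delta^2)=mn\exp(-kC_0^2a^2/2).
\]
The admissible rate is of order $a^2/\log(2/a)$, uniformly in $k$, $m$, $n$ and $N$.

\subsubsection{Comparison with the original bounds}\label{sec:compare}

For $\gamma>1/2$, write $t_+:=\max\{t,0\}$ and
\[
F(t):=mn\,(2k)^{k/(4\gamma-1)}\exp(-kt_+^2/2).
\]
Lemma 2.6 of~\cite{kthl} asserts that the detector with penalty $\gamma$ satisfies
\begin{equation}\label{eq:printed}
q\le F\bigl(C_0(\alpha(y)-\gamma\eps)\bigr).
\end{equation}
Theorem~\ref{thm:main} implies bounds of this form. The short calculation is in Appendix~\ref{app:printed}.

\begin{corollary}\label{cor:printed}
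Let $\gamma>1/2$, let $k$ divide $m$, and let $\wt y\in[N]^m$ satisfy $\dedit(y,\wt y)\le\eps m$.
\begin{itemize}
\item[(i)] With penalty $\gamma$, we have $q\le F\bigl(2(C_0\alpha(y)-\kappa\gamma\eps)\bigr)$. In particular, \eqref{eq:printed} holds if $\kappa\gamma\eps\le C_0\alpha(y)/2$.
\item[(ii)] With penalty $C_0\gamma/2$, inequality~\eqref{eq:printed} holds without further conditions.
\end{itemize}
\end{corollary}

The penalty in (ii) depends only on $\gamma$ and $N$, so an agnostic detector attains the entire printed guarantee. With penalty $\gamma$, however, some restriction is necessary.

The substitution bound also needs a correction. For $k=m$, Lemma 2.5 of~\cite{kthl} asserts that $q\le2n\exp(-mC_0^2\wt\alpha^2/2)$. Here $\wt\alpha$ is the quantity $\beta$ of Lemma~\ref{lem:plain}, except that each substituted position is charged $1/(N-1)$ in place of $\mu_i(\wt y_i)$. Lemma~\ref{lem:plain} implies this assertion when $\wt\alpha\ge0$ and the replacement tokens have average probability at most $1/(N-1)$. It can fail when the replacements are likely tokens. We prove the following in Appendix~\ref{app:false}.

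\begin{proposition}\label{prop:false}\leavevmode
\begin{itemize}
\item[(a)] Lemma 2.5 of~\cite{kthl} fails for $N=4$.
\item[(b)] For each of the choices $m=n=k$ and $m=n=3k$, there are instances of the setting of Theorem~\ref{thm:main} with $k\to\infty$, $\gamma=\Theta(\sqrt k)$, $\alpha(y)\ge1/2$ and $\Delta\to0$ for which $q\ge e^{-o(k)}$.
\end{itemize}
\end{proposition}

In part (b) we have $\gamma\eps\le\alpha(y)/4+o(1)$, so the right side of~\eqref{eq:printed} is $e^{-\Omega(k)}$ and~\eqref{eq:printed} fails. The same instances show that neither value of $\kappa$ in Theorem~\ref{thm:main} can be lowered.

\subsection{Watermarking via exponential minimum sampling}\label{sec:exp}

Now a key element is a vector $\omega\in[0,1]^N$. The decoder returns the token $z$ in the support of $\mu$ that minimizes $-\log(\omega_z)/\mu(z)$. The alignment cost is $d(x,\zeta):=-\sum_i\log\zeta_{i,x_i}$.

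\begin{theorem}\label{thm:exp}
This decoder is distortion-free. For uniform $\omega$, given $\Gamma(\omega,\mu)=v$, the variable $-\log\omega_v$ is exponential with mean $\mu(v)$.
\end{theorem}
\begin{proof}
The variables $-\log\omega_z$ are independent standard exponentials. So for $\mu(v)>0$ and $t\ge0$,
\[
\P\bigl(\Gamma(\omega,\mu)=v,\ -\log\omega_v\ge t\bigr)=\int_t^\infty e^{-s}\prod_{z\ne v}e^{-s\mu(z)/\mu(v)}\,ds=\mu(v)e^{-t/\mu(v)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exp}
Suppose that $y_{\tau+1:\tau+k}$ is a window of $\wt y$, and let $\beta:=\frac1k\sum_{i=\tau+1}^{\tau+k}(1-\mu_i(y_i))$. Then $q\le W\exp(-k\beta^2/4)$.
\end{lemma}
\begin{proof}
Let $S:=d(y_{\tau+1:\tau+k},\xi_{\tau+1:\tau+k})\ge\phi(\wt y,\xi)$, and let $S'$ be one of the $W$ sums whose minimum is $\phi(\wt y,\xi')$. Put $\lambda:=\beta/2$. We use Markov's inequality and then, twice, the bound $1-\lambda s\ge(1-\lambda)^s$ for $s\in[0,1]$:
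\[
\P(S'\le S)\le\E e^{\lambda(S-S')}=\prod_{i=\tau+1}^{\tau+k}\frac{1}{(1+\lambda)(1-\lambda\mu_i(y_i))}\le\Bigl(\frac{(1-\lambda)^\beta}{1-\lambda^2}\Bigr)^k\le(1-\lambda)^{k(\beta-\lambda)}\le e^{-k\beta^2/4}.
\]
A union bound finishes the proof.
\end{proof}

For $\wt y=y$ and $k=m$ this gives $q\le n\exp(-m\alpha(y)^2/4)$, which implies~\cite[Lemma 2.8]{kthl}. For cropped text, $q\le\sqrt q\le n\exp(-k\beta^2/8)$ implies the more general statement in~\cite[Appendix C]{kthl}.

\section{Discussion}\label{sec:discussion}

The proof of robustness uses the Levenshtein cost in only two ways. Under the true key, one alignment is cheap. Under a fresh key, every alignment is a sum of independent centered terms plus its gap penalty. Keeping that penalty inside the tail bound shortens the argument and removes the factor $\log k$.

Like the bounds of~\cite{kthl}, ours assume an independent permutation at each position and a user who sees the key only through one generated text. They do not cover the variants used in the experiments of~\cite{kthl}, which share one permutation or use other costs. Proposition~\ref{prop:false} shows that the condition $\kappa\gamma\eps<C_0\alpha(y)$ is sharp as the penalty grows. We do not know the largest edit rate that can be tolerated with the best fixed penalty.

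\appendix

\section{Proof of Corollary~\ref{cor:printed}}\label{app:printed}

\begin{proof}
Let $g$ be the penalty in use, let $\Delta:=C_0\alpha(y)-\kappa g\eps$, and let $t$ be the argument of $F$. In (i) we have $t=2\Delta\le1/2$. In (ii) we have $t\le\Delta\le C_0\le1/4$. We may assume that $F(t)<1$, which forces
\[
t>0,\qquad e^{kt^2/2}>mn,\qquad(4\gamma-1)t^2>2\log(2k).
\]
We claim that $g>1/2$ and $2(4g-1)\Delta\ge\log(2k)$. In (i) this holds because $g=\gamma$ and $2(4g-1)\Delta=(4\gamma-1)t\ge(4\gamma-1)t^2$. In (ii) we have $4gt=2C_0\gamma t\ge2\gamma t^2>\log(2k)$. Hence $g>\log2>1/2$, and so $2(4g-1)\Delta\ge4gt>\log(2k)$.

Theorem~\ref{thm:main} with penalty $g$ now has $\theta\le1/(2k)$, so $q\le e\cdot mn\,e^{-kt^2}$. If $m\ge2$, then $e<mn<e^{kt^2/2}$, and $q\le F(t)$ follows. If $m=1$, then $t>0$ forces $\eps<2$, so $\wt y=y$. Also $g>1/2$ makes matching cheaper than skipping, so $d_g=d$. Lemma~\ref{lem:plain} then gives $q\le n\exp(-4C_0^2\alpha(y)^2)\le ne^{-t^2}\le F(t)$.

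The last claim of (i) holds because $F$ is nonincreasing and, in that range, $2\Delta\ge C_0\alpha(y)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

\subsection{Substitutions}

\begin{proof}[Proof of (a)]
Let $N=4$ and $n=m=k\to\infty$, and let every next-token distribution be uniform on $\{1,2\}$. The user publishes a new sample $\wt Y$ from the model, independent of everything else. By the law of large numbers, $\wt\alpha\to\frac12\cdot\frac12-\frac12\cdot\frac13=\frac1{12}$ in probability. The asserted bound would then imply that the unconditional probability of $\phi(\wt Y,\xi')\le\phi(\wt Y,\xi)$ tends to zero. But these two statistics are exchangeable, so the probability is at least $1/2$.
\end{proof}

\subsection{Insertions and deletions}

The user cuts the text into runs that are slightly too short to repay the cost of a gap.

\begin{proof}[Proof of (b)]
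\emph{Construction.} Let $L\to\infty$ through the integers, let $k:=L^2$ and $N:=4k$, and define $\gamma$ by $2\gamma-\frac12=C_0L+\sqrt L$. If $m=3k$, the model emits token $i$ with certainty at each step $i\in(k,2k]$. All other steps are \emph{free}, meaning that the model is uniform on $[N]$. In both cases there are $\kappa k$ free steps. The text $y=(1,2,\dots,m)$ has positive probability, and $\alpha(y)=\kappa k(1-1/N)/m$.

On seeing $y$, the user deletes the tokens $L,2L,\dots,k$ and inserts $L$ copies of the token $N$. If $m=k$, the copies go at the end. If $m=3k$, one copy goes after each of the tokens $2k+L,2k+2L,\dots,3k$. Any other text is published unchanged. We may take $\eps=2L/m$, and then $\kappa\gamma\eps=C_0\kappa k/m+o(1)$, so $\Delta\to0$.

\emph{The true key.} Call a position $a$ of $\wt y$ and a key index $i$ a \emph{true pair} if step $i$ is free and $\wt y_a=i$. By~\eqref{eq:mean}, the mean of $d_0(\wt y_a,\xi_i)$ is at least $-C_0$ for a true pair and at least $0$ for any other pair.

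An alignment of two windows with $r$ gaps contains at most $(r+1)L$ true pairs. Indeed, a window of $\wt y$ meets at most one free part of the text, since for $m=3k$ the two parts are separated by $k$ tokens. Within one part, the offset $i-a$ of the true pairs moves by one, always in the same direction, after every $L$ tokens of $y$. So each offset modulo $n$ accounts for at most $L$ true pairs. Between any two of its matches, the alignment skips at most $r$ entries on each side, so it uses at most $r+1$ offsets modulo $n$.

For any window $x$ of $\wt y$ and any window $\zeta$ of $\xi$, it follows that
\[
\E c_A(x,\zeta)\ge-C_0(r+1)L+r(C_0L+\sqrt L)=-C_0L+r\sqrt L.
\]
Fix $\delta\in(0,1/32)$ and take $L$ so large that $C_0L\le\delta k$. Lemma~\ref{lem:cost}(a) and~\eqref{eq:hoeffding} give
\[
\P\bigl(\phi(\wt y,\xi)\le-2\delta k\bigr)\le mn\sum_r\binom kr^2e^{-8(\delta k+r\sqrt L)^2/k}\le mn\,e^{-8\delta^2k}\bigl(1+e^{-8\delta\sqrt L}\bigr)^{2k}\longrightarrow0.
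\]

\emph{The fresh key.} We have $\phi(\wt y,\xi')\le d(\wt y_{1:k},\xi'_{1:k})$, which is a sum of $k$ independent symmetric terms. Each term is at most $-1/16$ with probability at least $1/16$, since it suffices that $u\ge3/4$ and that the token's rank exceeds $3N/4$. Let $j:=\lceil32\delta k\rceil\le k$. With probability at least $16^{-j}/2$, the first $j$ terms are all at most $-1/16$ and the rest have a nonpositive sum. In that event $\phi(\wt y,\xi')\le-2\delta k$.

The two keys are independent, so $q\ge16^{-\lceil32\delta k\rceil}/4$ for all large $L$. Since $\delta$ can be arbitrarily small, $q\ge e^{-o(k)}$.
\end{proof}

\end{document}
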